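# AN EIGHTH-ORDER INVERSE-FREE MODEL FOR SEVERAL EXTREME EIGENPAIRS AND THE CONDITIONING OF TRACE POLYNOMIAL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how well conditioned an inverse-free unconstrained model for the $r$ smallest eigenpairs of a real symmetric matrix can be. Assume $\lambda_r<\lambda_{r+1}$ and put $\kappa_i=(\lambda_n-\lambda_i)/(\lambda_{r+1}-\lambda_r)$. The $\beta$-order, trace-penalty and orbital minimization models all have Hessian condition number at least $\kappa_1$ at their minimizers. We give a polynomial model of order eight which, for a suitable shift and scaling, has no spurious local minimizer and has condition number at most $\kappa_r+\sqrt{\kappa_1}$. We then study models given by the trace of a fixed polynomial in two Gram matrices, with a tunable shift and scaling that place the wanted eigenvalues in $[1,\infty)$. We assume that, on this half-line, the scalar version of the model has a unique local minimizer, which is positive, global and satisfies a nondegeneracy condition. In this class, no model of order below eight improves on $\kappa_1$ by more than a constant factor. If the wanted eigenvalues have no large gaps on a logarithmic scale, no model of any order improves on $\kappa_r+\sqrt{\kappa_1}$ by more than a constant factor.

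**Key words:** *extreme eigenpairs, unconstrained optimization, inverse-free models, Hessian condition number, Puiseux series*

**Mathematics Subject Classification:** *15A18, 65F15, 65K10, 90C26*

## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. We seek the eigenspace of the $r$ smallest ones, and assume throughout that $\Delta:=\lambda_{r+1}-\lambda_r>0$. The classical variational principles for this space require an inversion or an orthogonalization at every step. Building on the work of Auchmuty [1], Jiang, Cui and Dai [4] avoided this cost with the $\beta$-order model

$$\min_{X\in\mathbb R^{n\times r}}\ \frac{\theta}{\beta}\|X^TX\|_F^{\beta/2}+\frac12\mathrm{tr}\big(X^T(A-\mu I)X\big),\qquad \beta>2,\ \theta>0,\ \mu>\lambda_r, \tag{1.1}$$

and with its generalization

$$\min_{X\in\mathbb R^{n\times r}}\ \Phi\Big(\frac12\|X^TX\|_F\Big)+\Psi\Big(\frac12\mathrm{tr}\big(X^T(A-\mu I)X\big)\Big). \tag{1.2}$$

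They compared several orders numerically, and they warned that a poor choice of $\Phi$ and $\Psi$ can harm the conditioning. We ask the opposite question: *how much can the choice of model improve the conditioning, and what order does this take?*

The objectives considered here satisfy $f(XV)=f(X)$ for orthogonal $V$. At a stationary point $X^*$, we therefore restrict the Hessian to the orthogonal complement $\mathcal N$ of $\{X^*\Omega:\Omega^T=-\Omega\}$. We denote the condition number of this restriction by $\kappa$, with $\kappa=\infty$ if it is not positive definite. This number governs the local rate of gradient methods. It will be compared with

$$\kappa_1=\frac{\lambda_n-\lambda_1}{\Delta}\qquad\text{and}\qquad\kappa_r=\frac{\lambda_n-\lambda_r}{\Delta}.$$

When $-A$ is a covariance or kernel matrix with a decaying spectrum, $\kappa_1$ can be far larger than $\kappa_r$.

The Hessian has been analyzed for the trace-penalty model [11], for its weighted version [3, Theorem 2.4], and for the orbital minimization model [6, 9]. In each case $\kappa\ge\kappa_1$, whatever the parameters. Lemma 2.1 below gives the same bound for (1.1) and (1.2). It also gives it for the higher-order orbital models [7, 10] and for the exact penalty function of [12] applied to trace minimization. We know of no earlier polynomial model of fixed order that removes the linear dependence on $\kappa_1$.

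For a shift $\mu$ and a scaling $\theta>0$, put

$$B=\theta^{-1}(\mu I-A),\qquad G=X^TX,\qquad H=X^TBX,\qquad E=I-H.$$

We propose the eighth-order model

$$\min_{X\in\mathbb R^{n\times r}}\ f_8(X)=\mathrm{tr}\big(G(I+E+E^2+E^3)\big)+\frac14\mathrm{tr}(GEGE)+2\,\mathrm{tr}(E^4). \tag{1.3}$$

If $\mu\ge\lambda_n+\theta$, its global minimizers span the wanted eigenspace, and every other stationary point has a direction of negative curvature. For $\theta=\Delta\sqrt{\kappa_1}$ and $\mu=\lambda_n+\theta$, we prove that

$$\kappa\le\kappa_r+\sqrt{\kappa_1}. \tag{1.4}$$

Model (1.3) is one of the *trace polynomial models*

$$\min_{X\in\mathbb R^{n\times r}}\ f(X)=\mathrm{tr}\,p(G,H), \tag{1.5}$$

where $p$ is a real polynomial in two noncommuting variables. The *order* of the model is $2\deg p$. This family also contains (1.1) with $\beta=4$, the trace-penalty model and the orbital models.

We prove two lower bounds for it. In both, $p$ is fixed and satisfies Assumption 2.5, which concerns only the scalar case. The parameters $\mu$ and $\theta$ may depend on $A$ in any way, subject to $\mu\ge\lambda_r+\theta$.

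- If the order is less than eight, then $\kappa\ge c\,\kappa_1$, where $c>0$ depends only on $p$.
- For every order, $\kappa\ge c\,(\kappa_r+\sqrt{\kappa_1})$ whenever the spectrum satisfies the spacing condition (2.7). Here $c>0$ depends only on $p$ and on the constant in that condition.

Thus, within this class, the first improvement in the growth of $\kappa$ occurs at order eight, and on such spectra higher orders give no further one.

Part of (1.3) comes from earlier work. Its first term is the truncated Neumann series of Mauri, Galli and Car [7], with the roles of $G$ and $H$ exchanged. We simplify that term by the telescoping identity used by Ryu, Zhou and Wornell [10]. Smooth penalties for a general constraint $X^TBX=I$ are studied in [5]. The new feature of (1.3) is its pair of penalties. The term $\mathrm{tr}(E^4)$ controls the global landscape without contributing to the Hessian at a minimizer, while $\mathrm{tr}(GEGE)$ supplies curvature of the right size.

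In §2.1 we compute Hessians. Model (1.3) is analyzed in §2.2, and the lower bounds are proved in §2.3. Section 3 gives the resulting local rate of the gradient method and some examples. Section 4 discusses the scope of the results.

**Notations:** The vectors $q_1,\dots,q_n$ are orthonormal eigenvectors of $A$, and $Q_{(r)}=[q_1,\dots,q_r]$. The eigenvalues of $B$ are $b_i=(\mu-\lambda_i)/\theta$, so $b_1\ge\dots\ge b_n$. We call $b_1,\dots,b_r$ the *wanted* eigenvalues. With $\delta=b_r-b_{r+1}=\Delta/\theta$, we have

$$\kappa_1=\kappa_r+(b_1-b_r)/\delta. \tag{1.6}$$

We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $p$ (and on $\tau$, in Theorem 2.8). We write $x\asymp y$ if $x\lesssim y\lesssim x$.

## 2 Conditioning of Inverse-Free Variational Principles

### 2.1 The Hessian at the Wanted Eigenspace

The first lemma applies to every smooth model built from $G$ and $H$. It explains why the known models share one bound.

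**Lemma 2.1.** *Let $f(X)=F(G,H)$ be invariant under $X\mapsto XV$ for orthogonal $V$. Let $X^*$ be a stationary point with the same range as $Q_{(r)}$, and suppose $F$ is twice continuously differentiable near the corresponding pair $(G,H)$. Denote the symmetric partial gradients there by $F_G$ and $F_H$. For $i\le r$, put $u_i=X^{*T}q_i/\|X^{*T}q_i\|$ and $w_i=-u_i^TF_Hu_i$. Then*

$$\nabla^2f(X^*)[q_ju_i^T,q_ju_i^T]=2(b_i-b_j)w_i,\qquad i\le r<j. \tag{2.1}$$

*Consequently $\kappa\ge\kappa_r$. If $F_H$ is a multiple of the identity, then $\kappa\ge\kappa_1$.*

*Proof.* Stationarity means $X^*F_G+BX^*F_H=0$. Multiplying on the left by $q_i^T$ gives $u_i^T(F_G+b_iF_H)=0$. Along $X^*+tq_ju_i^T$, the matrices $G$ and $H$ change by $t^2u_iu_i^T$ and $t^2b_ju_iu_i^T$. The second derivative at $t=0$ is therefore $2u_i^T(F_G+b_jF_H)u_i$, which gives (2.1).

The directions $q_ju_i^T$ are unit vectors of $\mathcal N$. Comparing $(i,j)=(r,n)$ with $(r,r+1)$ gives $\kappa\ge\kappa_r$. If $w_1=w_r$, comparing $(1,n)$ with $(r,r+1)$ gives $\kappa\ge\kappa_1$. □

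Models (1.1) and (1.2) depend on $H$ only through $\mathrm{tr}\,H$. Hence no choice of $\beta$, $\Phi$ or $\Psi$ gives $\kappa<\kappa_1$. The orbital models

$$-\mathrm{tr}\Big(H\sum\nolimits_{l=0}^{2k-1}(I-G)^l\Big)$$

and the penalty function of [12] have $G=I$ at the solution, and $F_H$ is again a multiple of $I$.

For model (1.5) we can find the whole spectrum. Define

$$\phi(b,g)=p(g,bg),\qquad \mathcal F(C,P)=\mathrm{tr}\,p(P,CP),\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$

where $b,g$ are scalars and $C,P$ are symmetric $2\times2$ matrices. Also put

$$\chi(b,g,\bar b,\bar g)=\frac{d^2}{dt^2}\,\mathcal F\big(\mathrm{Diag}(b,\bar b),\ \mathrm{Diag}(g,\bar g)+tJ\big)\Big|_{t=0}.$$

This is a polynomial, and it is unchanged when $(b,g)$ and $(\bar b,\bar g)$ are exchanged. The symbols $\phi_b$, $\phi_g$ and $\phi_{gg}$ denote partial derivatives.

**Lemma 2.2.** *Let $g_i>0$ satisfy $\phi_g(b_i,g_i)=0$ for $i\le r$. Then $X^*=Q_{(r)}\mathrm{Diag}(\sqrt{g_1},\dots,\sqrt{g_r})$ is a stationary point of (1.5). The eigenvalues of the Hessian on $\mathcal N$ are*

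$$\begin{aligned}
\eta_{ij}&=-2(b_i-b_j)\,\phi_b(b_i,g_i)/g_i, && i\le r<j,\\
\varrho_i&=4g_i\,\phi_{gg}(b_i,g_i), && i\le r,\\
\nu_{ij}&=(g_i+g_j)\,\chi(b_i,g_i,b_j,g_j), && i<j\le r.
\end{aligned}$$

*Proof.* We may take $q_i=e_i$. Let $T=\mathrm{Diag}(t_1,\dots,t_n)$ with $t_i=\pm1$, and let $T_r$ be its leading $r\times r$ block. The isometry $X\mapsto TXT_r$ preserves $f$, fixes $X^*$, and multiplies $e_je_i^T$ by $t_it_j$. Hence $\nabla f(X^*)$ is diagonal, and the Hessian leaves each of the following spaces invariant:

- the diagonal matrices;
- the line through $e_je_i^T$, for $i\le r<j$;
- the plane spanned by $e_ie_j^T$ and $e_je_i^T$, for $i<j\le r$.

On diagonal matrices $f=\sum_i\phi(b_i,x_{ii}^2)$. This proves stationarity and gives $\varrho_i$. Since $(F_H)_{ii}=\phi_b(b_i,g_i)/g_i$, formula (2.1) gives $\eta_{ij}$.

In each plane, the vector $X^*(e_ie_j^T-e_je_i^T)$ lies in the kernel of the Hessian. The orthogonal vector $Y=\sqrt{g_j}\,e_ie_j^T+\sqrt{g_i}\,e_je_i^T$ is therefore an eigenvector. Let $Z$ be the $\{i,j\}$ block of $X^*+tY$. By cyclicity of the trace, $f(X^*+tY)$ equals $\mathcal F(\mathrm{Diag}(b_i,b_j),ZZ^T)$ plus a constant. Moreover,

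$$ZZ^T=\mathrm{Diag}(g_i,g_j)+t(g_i+g_j)J+t^2\,\mathrm{Diag}(g_j,g_i).$$

The last term does not affect the second derivative at $t=0$, because $\phi_g=0$ at both points. That derivative is thus $(g_i+g_j)^2\chi$. Dividing by $\|Y\|_F^2=g_i+g_j$ gives $\nu_{ij}$. □

### 2.2 Block Unconstrained Eighth-Order Model

We first show that (1.3) is a valid variational principle with no spurious local minimizer.

**Theorem 2.3.** *Let $\mu\ge\lambda_n+\theta$. The global minimizers of (1.3) are exactly the matrices*

$$X^*=Q_{(r)}\mathrm{Diag}\big(b_1^{-1/2},\dots,b_r^{-1/2}\big)V^T,\qquad V\in\mathbb R^{r\times r}\text{ orthogonal}. \tag{2.2}$$

*At every other stationary point, the Hessian has a negative eigenvalue.*

*Proof.* The hypothesis says that $B\succeq I$. Let $X$ have rank $s$. The compact singular value decomposition of $B^{1/2}X$ shows that

$$X=B^{-1/2}U(I_s-S)^{1/2}V^T,$$

where $U\in\mathbb R^{n\times s}$ and $V\in\mathbb R^{r\times s}$ have orthonormal columns and $S\prec I_s$ is symmetric. For any such $U$, $S$ and $V$, put $D=U^TB^{-1}U$, so that $0\prec D\preceq I_s$. Then

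$$G=V(I_s-S)^{1/2}D(I_s-S)^{1/2}V^T,\qquad E=VSV^T+(I_r-VV^T).$$

On symmetric matrices, $\langle S_1,S_2\rangle_D=\mathrm{tr}(DS_1DS_2)$ is an inner product, and $\|\cdot\|_D\le\|\cdot\|_F$. Using $(I-S)(I+S+S^2+S^3)=I-S^4$, we obtain

$$f_8(X)=\mathrm{tr}\,D+\mathrm{tr}\big((2I_s-D)S^4\big)+\frac14\|S-S^2\|_D^2+2(r-s). \tag{2.3}$$

In particular $f_8(X)\ge\mathrm{tr}(E^4)$. Thus $f_8$ is coercive and has a global minimizer.

Now let $X$ be stationary. Replace $S$ by $tS$ in (2.3) and differentiate at $t=1$. This gives

$$0=4\,\mathrm{tr}\big((2I_s-D)S^4\big)+\frac12\Big\|S-\frac32S^2\Big\|_D^2-\frac18\|S^2\|_D^2\ \ge\ \frac{31}{8}\mathrm{tr}(S^4). \tag{2.4}$$

Hence $S=0$. By (2.3), $U$ is then a stationary point of $\mathrm{tr}(U^TB^{-1}U)$ subject to $U^TU=I_s$. Its range is therefore invariant under $B$. After multiplying $U$ and $V$ on the right by the same orthogonal matrix, we may assume that the columns of $U$ are eigenvectors of $B$.

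Suppose that $s<r$, including the case $X=0$. Choose a unit eigenvector $u$ of $B$ orthogonal to $U$, with eigenvalue $b\ge1$. Choose also a unit vector $v$ orthogonal to $V$. From (1.3),

$$f_8(X+tuv^T)-f_8(X)=(4-8b)t^2+O(t^4),$$

so the Hessian has a negative eigenvalue.

Suppose next that $s=r$ but $U$ does not span the wanted eigenspace. Then some column $u_l$ of $U$ has an eigenvalue $\bar b$ smaller than the eigenvalue $b$ of a unit eigenvector $u$ orthogonal to $U$. Replacing $u_l$ by $u_l\cos t+u\sin t$ changes (2.3) by $(1/b-1/\bar b)\sin^2t$. Since $X$ is stationary, the Hessian again has a negative eigenvalue.

The remaining stationary points have the form (2.2). All matrices of that form have the same objective value, so they are exactly the global minimizers. □

The next theorem gives the Hessian spectrum and proves (1.4).

**Theorem 2.4.** *Let $\mu\ge\lambda_n+\theta$. At a global minimizer of (1.3), the eigenvalues of the Hessian on $\mathcal N$ are*

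$$2\Big(1-\frac{b_j}{b_i}\Big)\quad(i\le r<j)\qquad\text{and}\qquad\frac1{b_i}+\frac1{b_j}\quad(i\le j\le r).$$

*They lie in $[2/\bar\kappa,\,2]$, where*

$$\bar\kappa=\max\Big\{\frac{\mu-\lambda_r}{\Delta},\ \frac{\mu-\lambda_1}{\theta}\Big\}. \tag{2.5}$$

*In particular, if $\theta=t\Delta\sqrt{\kappa_1}$ with $t>0$ and $\mu=\lambda_n+\theta$, then*

$$\kappa\le\bar\kappa\le\kappa_r+\max\{t,1/t\}\sqrt{\kappa_1}.$$

*Proof.* With $e=1-bg$, we have

$$\phi(b,g)=\frac{1-e^4}{b}+\frac{e^2(1-e)^2}{4b^2}+2e^4.$$

At $g=1/b$ this gives $\phi_g=0$, $\phi_b=-1/b^2$ and $\phi_{gg}=1/2$.

To find $\chi$, let $C=\mathrm{Diag}(b_i,b_j)$ and $P=C^{-1}+tJ$. Put $\mathcal E=I-CP=-tCJ$. Then

$$P(I+\mathcal E+\mathcal E^2+\mathcal E^3)=C^{-1}(I-\mathcal E^4),\qquad P\mathcal E=-tJ+O(t^2).$$

Hence $\mathcal F(C,P)=\mathrm{tr}\,C^{-1}+t^2/2+O(t^3)$, and $\chi=1$. Lemma 2.2 now gives the stated eigenvalues.

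Since all $b_i\ge1$, the eigenvalues are at most $2$ and at least $2\min\{\delta/b_r,\,1/b_1\}=2/\bar\kappa$. For the particular parameters, the two entries of (2.5) are $\kappa_r+t\sqrt{\kappa_1}$ and $1+\sqrt{\kappa_1}/t$. □

Thus $\theta$ needs to be known only up to a constant factor. There is also a useful choice that requires no estimate of the gap. Taking $\theta=\lambda_n-\lambda_r$ and $\mu=\lambda_n+\theta$ gives $\kappa\le\max\{2\kappa_r,\,1+\kappa_1/\kappa_r\}$.

### 2.3 General Trace Polynomial Models

We now fix an arbitrary polynomial $p$. Subtracting a constant, we may assume that $p(0,0)=0$. Our hypotheses involve only the scalar function $\phi$.

**Assumption 2.5.** For every $b\ge1$:

(A1) The function $\phi(b,\cdot)$ has exactly one local minimizer $g(b)$ on $[0,\infty)$. It is positive and is a global minimizer.

(A2) $w(b):=-\phi_b(b,g(b))/g(b)>0$.

Condition (A1) says that the model has no spurious local minimizer when $n=r=1$. Condition (A2) says that the eigenvalues $\eta_{ij}=2(b_i-b_j)w(b_i)$ are positive. The following models satisfy both conditions. For (1.3), condition (A1) follows from the scalar case of the inequality in (2.4).

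| Model | $g(b)$ | $w(b)$ |
|---|---|---|
| (1.1) with $\beta=4$, divided by $\theta$ | $b$ | $1/2$ |
| orbital models | $1$ | $1$ |
| (1.3) | $1/b$ | $1/b$ |

We allow all $\mu$ and $\theta>0$ with $b_r\ge1$, that is, $\mu\ge\lambda_r+\theta$. The unwanted eigenvalues of $B$ may have either sign. For the first two models in the table, $\kappa$ does not depend on $\theta$, so this normalization amounts to $\mu>\lambda_r$.

In this subsection $\kappa$ is evaluated at

$$X^*=Q_{(r)}\mathrm{Diag}\big(g(b_1),\dots,g(b_r)\big)^{1/2}. \tag{2.6}$$

This is the minimizer whenever the global minimizer $X$ is unique up to rotation and spans the wanted eigenspace. Indeed, the sign changes in the proof of Lemma 2.2 then force $XX^T$ to be diagonal in the basis $q_1,\dots,q_n$, and (A1) determines its diagonal.

We use standard facts about a continuous semialgebraic function $h:[1,\infty)\to(0,\infty)$, which follow from [2] and the Newton–Puiseux theorem. Such a function is analytic outside a finite set. For large $b$ it equals $\hat h(b^{-1/m})$, where $m\ge1$ is an integer and $\hat h$ is meromorphic near $0$. Hence $h(b)\asymp b^s$ on $[1,\infty)$ for some rational $s$. For large $b$ we have $|h'(b)|\lesssim h(b)/b$, and $|h'(b)|\asymp h(b)/b$ if $s\ne0$.

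The next lemma shows that a model can improve on $\kappa_1$ only if its minimizers shrink along the dominant eigenvectors.

**Lemma 2.6.** *Under Assumption 2.5, the functions $g$, $w$ and $v(b):=-\phi(b,g(b))$ are positive, continuous and semialgebraic on $[1,\infty)$. Moreover, $v'=gw$ outside a finite set, so $v$ is increasing.*

*(i) If $w(b)\not\to0$ as $b\to\infty$, then $\kappa\gtrsim\kappa_1$ whenever $b_r\ge1$.*

*(ii) If $w(b)\to0$, then $g(b)\to0$.*

*Proof.* The point $g(b_0)$ is a strict local minimizer of $\phi(b_0,\cdot)$. For $b$ near $b_0$, the function $\phi(b,\cdot)$ therefore has a local minimizer near $g(b_0)$. By (A1) that minimizer is $g(b)$, so $g$ is continuous. It is semialgebraic by the Tarski–Seidenberg theorem. The functions $w$ and $v$ inherit both properties. We have $v>0$ because $\phi(b,0)=0$, and the chain rule gives $v'=-\phi_b=gw$.

In case (i), $w(b)\asymp b^s$ with $s\ge0$. Hence

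$$\kappa\ge\eta_{1n}/\eta_{r,r+1}=\kappa_1\,w(b_1)/w(b_r)\gtrsim\kappa_1.$$

For (ii), suppose that $g\not\to0$, so that $g\gtrsim1$. The function $\phi(b,\cdot)$ is nonincreasing on $[0,g(b)]$, since otherwise it would have a second local minimizer. Thus $|\phi(b,ug(b))|\le v(b)$ for $0\le u\le1$.

Write $\phi(b,g)=\sum_{l\ge1}\phi_l(b)g^l$. All norms on polynomials of bounded degree are equivalent, so $|\phi_l(b)|\,g(b)^l\lesssim v(b)$ for every $l$. By (A2), some polynomial $\phi_l$ is not constant. Therefore $v(b)\gtrsim b\,g(b)\gtrsim b$ for large $b$. It follows that $w=v'/g\asymp v/(bg)\gtrsim1$ for large $b$, a contradiction. □

We can now show that eight is the lowest order at which an improvement is possible.

**Theorem 2.7.** *Suppose $p$ satisfies Assumption 2.5 and $\deg p\le3$. There is $c>0$, depending only on $p$, such that $\kappa\ge c\,\kappa_1$ at (2.6) for all $n>r$, all $A$ with $\Delta>0$, and all $\theta>0$ and $\mu\ge\lambda_r+\theta$.*

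*Proof.* By Lemma 2.6 we may assume that $g(b)\to0$. Consider the polynomial

$$u\mapsto1+\phi(b,ug(b))/v(b).$$

It has degree at most three, equals $1$ at $u=0$, has a double zero at $u=1$, and is nonnegative on $[0,\infty)$. It therefore equals $(1-u)^2(1+\gamma u)$ for some $\gamma=\gamma(b)\ge0$. Comparing coefficients gives

$$g\phi_1=(\gamma-2)v,\qquad g^2\phi_2=(1-2\gamma)v,\qquad g^3\phi_3=\gamma v.$$

The second derivative at $u=1$ gives

$$\varrho(b):=4g\,\phi_{gg}(b,g(b))=8(1+\gamma)v/g.$$

The function $\gamma$ is semialgebraic, so it has a limit in $[0,\infty]$ as $b\to\infty$. If the limit is not $2$, then $\varrho\asymp|\phi_1|$ for large $b$. If it is $2$, then $\varrho\asymp\phi_2^2/\phi_3$ for large $b$. The $\phi_l$ are polynomials, so in both cases $\varrho(b)\asymp b^{\ell}$ on $[1,\infty)$ with an *integer* $\ell$. Since $\varrho\ge8v(1)/g\to\infty$, we have $\ell\ge1$.

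Also $bw=bv'/g\lesssim v/g\lesssim\varrho$ for large $b$. By continuity, $bw\lesssim\varrho$ on all of $[1,\infty)$. Lemma 2.2 and (1.6) now give

$$\kappa\ge\frac{\varrho(b_1)}{2\delta\,w(b_r)}\gtrsim\frac{\varrho(b_1)}{\varrho(b_r)}\cdot\frac{b_r}{\delta}\gtrsim\frac{b_1}{\delta}\ge\kappa_1-\kappa_r.$$

Together with $\kappa\ge\kappa_r$, this proves the theorem. □

Our main lower bound holds for every order. Its hypothesis on $A$ says that the distances from $\lambda_1,\dots,\lambda_r$ to $\lambda_{r+1}$ have no large gaps on a logarithmic scale.

**Theorem 2.8.** *Suppose $p$ satisfies Assumption 2.5, and let $\tau\ge1$. There is $c>0$, depending only on $p$ and $\tau$, with the following property. If $\Delta>0$ and*

$$\lambda_{r+1}-\lambda_i\le\tau\,(\lambda_{r+1}-\lambda_{i+1}),\qquad1\le i<r, \tag{2.7}$$

*then $\kappa\ge c\,(\kappa_r+\sqrt{\kappa_1})$ at (2.6) for all $\theta>0$ and $\mu\ge\lambda_r+\theta$.*

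The proof rests on the eigenvalues $\nu_{ij}$. Orthogonal invariance forces their analytic continuation to have many complex zeros, and these zeros prevent the $\nu_{ij}$ from all having the same size. We first isolate this algebraic fact.

By Lemma 2.6, only the case $w\to0$ and $g\to0$ needs attention. Write $g(b)=\hat g(b^{-1/m})$ for large $b$, with $m$ as small as possible. The function $\hat g$ vanishes at $0$ to some order $a\ge1$. Since $w$ is a rational function of $b$ and $g(b)$, there is an integer $\omega>-m$ such that

$$b\,w(b)\asymp b^{-\omega/m}\qquad(b\ge1). \tag{2.8}$$

Define

$$K(z,y)=\chi\big(z^{-m},\hat g(z),y^{-m},\hat g(y)\big),\qquad N(z,y)=\big(\hat g(z)+\hat g(y)\big)K(z,y).$$

Both functions are symmetric in $z$ and $y$. When $b_i$ and $b_j$ are large, $\nu_{ij}=N(b_i^{-1/m},b_j^{-1/m})$.

Each of $K$ and $N$ is a convergent power series divided by a monomial. For a nonzero series of this kind, we call the homogeneous part of lowest total degree its *initial form*, and we call that degree its *order*. The initial form of a product is the product of the initial forms.

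**Lemma 2.9.** *In this setting, suppose $N\not\equiv0$ and let $d$ be its order. The initial form of $N$ contains a monomial $z^{d_1}y^{d_2}$, with $d_1+d_2=d$, such that*

*(i) $d_2-d_1\ge m$;*

*(ii) if $d>\omega$, then $d_2\ge m$.*

*Proof.* Let $C=\mathrm{Diag}(b,\bar b)$ and $P=\mathrm{Diag}(g,\bar g)$, and let $R_t$ be the plane rotation through the angle $t$. Then $\mathcal F(C,R_tPR_t^T)=\mathcal F(R_t^TCR_t,P)$. Moreover,

$$R_tPR_t^T=P+(g-\bar g)\big(tJ-t^2\,\mathrm{Diag}(1,-1)\big)+O(t^3),$$

and $R_t^TCR_t$ has the analogous expansion with $-t$ in place of $t$. Compare the second derivatives of the two sides at $t=0$. If $\phi_g(b,g)=\phi_g(\bar b,\bar g)=0$, the result is

$$(g-\bar g)^2\chi=(b-\bar b)^2\tilde\chi-2(b-\bar b)\big(\phi_b(b,g)-\phi_b(\bar b,\bar g)\big),$$

where $\tilde\chi=\frac{d^2}{dt^2}\mathcal F(C+tJ,P)|_{t=0}$ is another polynomial.

Substitute $b=z^{-m}$, $g=\hat g(z)$, $\bar b=y^{-m}$ and $\bar g=\hat g(y)$, and put $\psi(z)=\phi_b(z^{-m},\hat g(z))$. We obtain

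$$\big(\hat g(z)-\hat g(y)\big)^2K=(z^{-m}-y^{-m})^2\tilde K-2(z^{-m}-y^{-m})\big(\psi(z)-\psi(y)\big), \tag{2.9}$$

where $\tilde K$ is a series of the same kind as $K$. This holds for all small positive $z$ and $y$, so it is an identity of series.

Let $\zeta^m=1$ with $\zeta\ne1$. Since $m$ is minimal, $\hat g(\zeta z)\not\equiv\hat g(z)$. Setting $y=\zeta z$ in (2.9) therefore gives $K(z,\zeta z)\equiv0$. Hence the initial form $K_0$ of $K$ satisfies $K_0(1,\zeta)=0$. The Laurent polynomial $K_0(1,y)$ thus has at least $m-1$ distinct nonzero roots, so its largest and smallest exponents differ by at least $m-1$.

The initial form of $N$ is a nonzero multiple of $(z^a+y^a)K_0$. Let $d_1$ and $d_2$ be the smallest and largest exponents of $y$ in it. By symmetry $d_1+d_2=d$, so the monomial $z^{d_1}y^{d_2}$ occurs. Furthermore,

$$d_2-d_1\ge m-1+a\ge m. \tag{2.10}$$

This proves (i).

For (ii), note that $\psi$ is the expansion of $-gw=-v'$. By (2.8), its order is $\sigma=a+m+\omega>0$. The function $v$ is a Laurent series in $z$, and

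$$\frac{d}{db}z^l=-\frac lm z^{l+m}.$$

Hence $v'$ has no term in $z^m$, and $\sigma\ne m$.

The left side of (2.9) has order $d+a$, and the last term has order $\sigma-m=\omega+a$. If $d>\omega$, the initial forms of the two terms on the right must cancel. Then $z^\sigma-y^\sigma$ equals $z^{-m}-y^{-m}$ times a Laurent polynomial. Taking $z=1$ and $y=e^{2\pi\mathrm i/m}$ shows that $m$ divides $\sigma$. Therefore $\sigma\ge2m$, and $d\ge\omega+1\ge m-a+1$. Adding (2.10) gives $2d_2\ge2m$. □

*Proof of Theorem 2.8.* We may assume that $\kappa<\infty$ and, by Lemma 2.6, that $w\to0$. Let $L_{\min}$ and $L_{\max}$ be the extreme eigenvalues of the Hessian on $\mathcal N$. Since $\kappa\ge\kappa_r\ge1$, by (1.6) it is enough to prove

$$\kappa^2\gtrsim(b_1-b_r)/\delta. \tag{2.11}$$

This is trivial if $b_1<\delta$. Otherwise, let $i_*\le r$ be the largest index with $b_{i_*}\ge\delta$, and put $b_*=b_{i_*}\ge1$.

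*Step 1: consequences of the spacing condition.* Note that $b_{r+1}=b_r-\delta>-\delta$. If $i_*<r$, then $b_{i_*+1}-b_{r+1}<2\delta$, so (2.7) gives $b_*-b_{r+1}\le2\tau\delta$. The same bound is clear if $i_*=r$. Hence

$$L_{\min}\le\eta_{i_*,r+1}\lesssim\delta\,w(b_*). \tag{2.12}$$

For $i<i_*$, condition (2.7) gives

$$b_i\le\tau b_{i+1}-(\tau-1)b_{r+1}\le2\tau b_{i+1}.$$

Consequently, for every $t\in[b_*,b_1]$, the interval $[t,2\tau t]$ contains a wanted eigenvalue.

Let $M$ be a large constant, depending only on $p$ and $\tau$, to be fixed below. If $b_1\le Mb_*$, then $w(b_1)\asymp w(b_*)$. Since $L_{\max}\ge2(b_1-b_r)w(b_1)$, estimate (2.12) gives $\kappa\gtrsim(b_1-b_r)/\delta$, which implies (2.11). From now on assume $b_1>Mb_*$, and put

$$z=b_1^{-1/m},\qquad y=b_*^{-1/m},\qquad\text{so that } z<y\le1.$$

*Step 2: a small eigenvalue.* We have $i_*\ge2$ and $b_2\ge b_1/(2\tau)$. For large $M$, it follows that $\nu_{12}=N(b_1^{-1/m},b_2^{-1/m})$. Since $\kappa<\infty$, we have $N\not\equiv0$, and Lemma 2.9 applies. As $N$ has order $d$,

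$$L_{\min}\le\nu_{12}\lesssim z^d. \tag{2.13}$$

*Step 3: a large eigenvalue.* We claim that

$$L_{\max}\gtrsim z^{d_1}y^{d_2}. \tag{2.14}$$

Choose an integer $l$ such that $\tilde N(\xi,\xi')=(\xi\xi')^lN(\xi,\xi')$ is analytic at the origin. Put $n_1=d_1+l$ and $n_2=d_2+l$. The function

$$\frac{1}{n_1!\,n_2!}\,\partial_\xi^{n_1}\partial_{\xi'}^{n_2}\tilde N$$

takes a value $c_0\ne0$ at the origin. Choose $R\ge2$ so large that this function stays within $|c_0|/2$ of $c_0$ on $[0,R^{-1/m}]^2$, and so that the expansion of $g$ is valid for $b\ge R$.

By Step 1, if $M$ is large enough, there are wanted eigenvalues

$$\begin{aligned}
t_h&\in\big[(4\tau)^{-h-1}b_1,\ 2\tau(4\tau)^{-h-1}b_1\big], && 0\le h\le n_1,\\
s_h&\in\big[R(4\tau)^hb_*,\ 2\tau R(4\tau)^hb_*\big], && 0\le h\le n_2,
\end{aligned}$$

such that every $t_h$ exceeds every $s_{h'}$. Within each family, consecutive members differ by a factor of at least two. Thus the nodes $t_h^{-1/m}$ and their mutual distances are all $\asymp z$. Likewise, the nodes $s_h^{-1/m}$ and their mutual distances are all $\asymp y$.

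Consider the divided difference of $\tilde N$ of order $(n_1,n_2)$ on this grid. By the Hermite–Genocchi formula, it is an average of the normalized derivative above. Its absolute value is therefore at least $|c_0|/2$.

The divided difference is also a linear combination of the grid values of $\tilde N$, with coefficients of size $\lesssim z^{-n_1}y^{-n_2}$. Each grid value of $N$ is one of the eigenvalues $\nu_{ij}$. Hence

$$|c_0|/2\lesssim z^{-n_1}y^{-n_2}(zy)^lL_{\max},$$

which is (2.14).

*Step 4: conclusion.* Suppose first that $d\le\omega$. By (2.8) and (2.12),

$$L_{\min}\lesssim(\delta/b_*)\,y^\omega\le(\delta/b_*)\,y^d.$$

Combining this with (2.13), (2.14) and Lemma 2.9(i), we obtain

$$\kappa^2\gtrsim\frac{z^{2d_1}y^{2d_2}}{z^d\,y^d\,\delta/b_*}=\Big(\frac yz\Big)^{d_2-d_1}\frac{b_*}{\delta}\ge\Big(\frac yz\Big)^m\frac{b_*}{\delta}=\frac{b_1}{\delta}.$$

Suppose next that $d>\omega$. Then (2.13), (2.14) and Lemma 2.9(ii) give

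$$\kappa\gtrsim(y/z)^{d_2}\ge b_1/b_*.$$

Since $s_0\ge2b_*$, $s_0\asymp b_*$ and $b_{r+1}<b_*$, we also have

$$L_{\max}\ge2(s_0-b_{r+1})\,w(s_0)\gtrsim b_*w(b_*).$$

With (2.12), this gives $\kappa\gtrsim b_*/\delta$. Multiplying the two bounds yields $\kappa^2\gtrsim b_1/\delta$. Thus (2.11) holds in both cases. □

## 3 Gradient Method and Illustration

### 3.1 A Fixed-Stepsize Gradient Method

The gradient of (1.3) is $\nabla f_8(X)=2XF_G+2BXF_H$, where

$$\begin{aligned}
F_G&=I+E+E^2+E^3+\tfrac12EGE,\\
F_H&=-\big(G+GE+EG+GE^2+EGE+E^2G+\tfrac12GEG+8E^3\big).
\end{aligned}$$

As for (1.1), one evaluation takes a single product $AX$ and $O(nr^2)$ further operations. No factorization is needed. Theorem 2.4 gives the following local rate.

**Theorem 3.1.** *Let $\mu\ge\lambda_n+\theta$, let $\bar\kappa$ be given by (2.5), and let $X_{k+1}=X_k-\frac12\nabla f_8(X_k)$. Denote by $\varepsilon_k$ the Frobenius distance from $X_k$ to the set (2.2). There is an absolute constant $c>0$ such that $\varepsilon_0\le c\,\bar\kappa^{-5/2}$ implies*

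$$\varepsilon_k\le\Big(1-\frac1{2\bar\kappa}\Big)^k\varepsilon_0\qquad\text{for all }k\ge0.$$

*Proof.* In the variable $Y=B^{1/2}X$, the function $f_8$ is a fixed linear combination of traces of products of $Y$, $Y^T$ and $B^{-1}$. Since $\|B^{-1}\|_2\le1$, its third derivative in $Y$, measured in the Frobenius norm, is bounded by an absolute constant $C$ on the set $\|Y\|_2\le2$. Hence the third derivative in $X$ is bounded by $Cb_1^{3/2}\le C\bar\kappa^{3/2}$ within distance $\bar\kappa^{-1/2}$ of the set (2.2).

Let $X^*$ be a minimizer nearest to $X_k$. Then $X_k-X^*\in\mathcal N$. By Theorem 2.4, the operator $I-\frac12\nabla^2f_8(X^*)$ has norm at most $1-1/\bar\kappa$ on $\mathcal N$. For $\varepsilon_k\le\bar\kappa^{-1/2}$, Taylor's formula therefore gives

$$\varepsilon_{k+1}\le(1-1/\bar\kappa)\,\varepsilon_k+C\bar\kappa^{3/2}\varepsilon_k^2.$$

The claim follows by induction, with $c=\min\{1,1/(2C)\}$. □

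### 3.2 Examples

The following values come from the formulas above. They are not numerical experiments.

First let $A=-\mathrm{Diag}(1,2^{-1},\dots,2^{-r},0)$. Then $\kappa_1=2^r$ and $\kappa_r=2$, and (2.7) holds with $\tau=3$. For $r=20$, every model of the form (1.1) or (1.2) has $\kappa\ge1{,}048{,}576$. Model (1.3), with the parameters of (1.4), has $\kappa\le1026$.

Next let $n\ge r+2$, $\lambda_n=0$ and $\lambda_i=-i^{-s}$ for $i<n$, where $s\ge1$ is fixed. Then (2.7) holds with $\tau=1+2^{s+1}$. Here $\kappa_1$ grows like $r^{s+1}$ and $\kappa_r$ grows like $r$. Model (1.3) reduces the growth of the condition number from $r^{s+1}$ to $r^{(s+1)/2}$. In both examples, Theorem 2.8 shows that the growth in $r$ is optimal in the class of §2.3.

Finally, for a small fraction of the lowest eigenvalues of a discrete Laplacian, as in the tests of [4], $\kappa_r$ is comparable with $\kappa_1$. Lemma 2.1 then shows that no smooth invariant model in $G$ and $H$ can bring $\kappa$ much below $\kappa_1$.

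## 4 Discussions and Conclusions

We have shown that the linear dependence on $\kappa_1$ in the known inverse-free models can be removed by changing the objective alone. The eighth-order model attains $\kappa_r+\sqrt{\kappa_1}$ and has no spurious local minimizer. Among fixed trace polynomial models satisfying Assumption 2.5, with $b_r\ge1$, it has the lowest order that allows such an improvement. In the same class, its condition number is optimal up to a constant for every spectrum satisfying (2.7).

The remaining term $\sqrt{\kappa_1}$ disappears if a logarithm is allowed. Consider the information criterion $\mathrm{tr}\,G-\ln\det H$ of Miao and Hua [8], with $\mu>\lambda_n$. The computation in Lemma 2.2 gives the Hessian eigenvalues $4$ and $2(1-b_j/b_i)$. Hence $\kappa\to2\kappa_r$ as $\mu\downarrow\lambda_n$. The gradient of this criterion contains $H^{-1}$. The absence of a logarithmic term is exactly the fact $\sigma\ne m$ used in Lemma 2.9.

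Our results have three limitations. First, model (1.3) needs $\mu>\lambda_n$, whereas (1.1) needs only $\mu>\lambda_r$. Second, the improved rate is local, and we prove no bound on the number of iterations from a distant starting point. Third, Theorems 2.7 and 2.8 concern a single trace of a fixed polynomial. They do not cover nonlinear functions of several traces, or the tuning of coefficients other than $\mu$ and $\theta$. Nor do they cover scalings under which $b_r$ approaches a point where Assumption 2.5 fails. For such models we have only Lemma 2.1, and the best conditioning attainable at a given order remains open.
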